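# Learning from One Proof at a Time: Steady-State Guarantees for Derivation Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Greiner and Orponen's PAO algorithm finds a good derivation strategy by tallying many training examples, whereas explanation-based learners typically react to a single one. This paper asks how much is lost by a learner that keeps reacting to single examples and never counts. The learner, PROMOTE, stores only its current strategy. After each query it advances the arcs of the one proof it has just found. We analyze it on disjunctive inference trees with $n$ unit-cost arcs and independent retrievals. Here a query may have many proofs, and the current strategy decides which one is seen.

We find the limiting distribution of the strategy in closed form. We then prove that the steady-state expected cost is at most $392E^*+144d$, where $E^*$ is the optimal expected cost and $d$ is the depth of the tree. At depth one the cost is below $2E^*$. For this learner a term linear in $d$ is necessary, independence cannot simply be dropped, and approaching the steady state can take $e^{\Omega(\sqrt n)}$ queries. A second rule without counters handles unit-cost and-or trees with arbitrarily correlated retrievals. Its steady-state cost is within a factor $O(\log n)$ of the best fixed order of the steps.

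## 1 Introduction

The cost of answering a query by backward chaining depends on the order in which rules and retrievals are tried. The best order depends on success probabilities that are seldom known. Greiner and Orponen [GO91] estimate these probabilities from a batch of examples. They set this approach against explanation-based learning, which usually revises a strategy after a single example and can do badly [Min88]. Their comparison leaves out one possibility. A system answers many queries, so it can learn from a single example *every time*. Can such revisions, with no statistics behind them, add up to a provably good strategy?

We show that for disjunctive trees with independent retrievals they can, in the long run. The remainder of this section describes the learner and the related work. Section 2 defines the task, and Section 3 states and proves the main results. Section 4 sharpens them for flat knowledge bases, extends them to other settings, and describes their limits.

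**Framework:** Consider a knowledge base (KB) with two rules,

$$R_s:\ \mathtt{Staff}(x)\Rightarrow\mathtt{MayEnter}(x),\qquad R_g:\ \mathtt{Guest}(x)\Rightarrow\mathtt{MayEnter}(x).$$

Let $D_s$ and $D_g$ be the database retrievals for `Staff` and `Guest`. The inference graph is a tree with four arcs. A strategy such as $\langle R_s\,D_s\,R_g\,D_g\rangle$ tries these arcs in order and stops at the first successful retrieval.

Suppose this strategy answers a query with the proof $R_g,D_g$. Our learner moves the first arc of the proof to the front, and gives each later arc of the proof the place its parent held. The result is $\langle R_g\,R_s\,D_s\,D_g\rangle$. If the next query is answered by the same proof, the strategy becomes $\langle R_g\,D_g\,R_s\,D_s\rangle$.

This operation is not new. It is the Move-Recursively-Forward rule of Pacut et al. [PVA+21], who prove it constant-competitive for lists with precedence constraints. It is also a form of Schützenberger's promotion, whose Markov chain was solved by Ayyer, Klee and Schilling [AKS14]. On a flat list it is move-to-front. For independent, identically distributed requests, that rule has steady-state cost within a factor $\pi/2$ of optimal [CHS88]. The related transposition rule [Riv76] comes within an additive 1 [Coe26].

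In all of that work, each request names *one* item, and does so regardless of the current order. A query, by contrast, can have many proofs, and our learner sees only the one it reaches first. Its training data therefore depend on its own strategy. Mediocre proofs near the front are reinforced, and they can hide an excellent proof behind them. When the sets of successes are arbitrary, this defeats the simple generalizations of move-to-front [FKK+20].

Flat lists with independent successes were studied by Topkis [Top86], Ross [Ros90], and Chong and Lam [CL06]. That line of work derives stationary distributions and compares reordering rules with one another. We know of no earlier constant-factor comparison with the *optimal* strategy in this model, even for flat lists, and of no analysis for trees. We give both, under the independence assumption that PAO already makes.

## 2 The Counter-Free Task

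Queries are drawn independently from a fixed, unknown distribution. Write $E[\Theta]$ for the expected cost of answering one query with strategy $\Theta$, and let $E^*=\min_\Theta E[\Theta]$.

A *counter-free learner* answers each query with its current strategy. It then chooses the next strategy using only the current one, what it saw while answering, and possibly fresh random bits. Its strategies thus form a Markov chain. If this chain has a limiting distribution $\pi$, the learner's *steady-state cost* is

$$\bar E=\sum_\Theta\pi(\Theta)\,E[\Theta].$$

This is its long-run average cost per query. The task is to keep $\bar E$ close to $E^*$.

**Notes:** [1] There is no training phase, and no retrieval is attempted once the answer is known. [2] The benchmark $E^*$ may use the true probabilities. [3] Steady-state cost is the usual measure for self-organizing lists, but it says nothing about the speed of convergence; see Subsection 4.3.

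## 3 The PROMOTE Algorithm

Subsection 3.1 fixes the notation, Subsection 3.2 gives the algorithm and its guarantees, and Subsection 3.3 proves them.

### 3.1 Definitions

- A **disjunctive inference tree** is a rooted tree with $n$ arcs, each of cost 1. An arc $u$ is the *parent* of an arc $v$ if $v$ starts where $u$ ends. The *depth* $d$ is the largest number of arcs on a path from the root. A set of arcs is *rooted* if it contains all ancestors of its members.

- Childless arcs are **retrievals**. On each query, retrieval $v$ succeeds with probability $p_v\in(0,1)$, independently of the others. The remaining arcs are rule reductions. They can always be traversed and never end the search, so we set $p_v=0$ for them.

- Let $q_v=1-p_v$. The **weight** of $v$ is $\lambda_v=-\ln q_v$, and $\lambda(X)=\sum_{v\in X}\lambda_v$. A set $X$ contains no success with probability $e^{-\lambda(X)}$.

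- A **strategy** $\Theta=\langle b_1,\dots,b_n\rangle$ lists the arcs with parents before children. It is executed up to the first success. Since only failures prolong the search, adaptive strategies offer nothing more. Let $F_\Theta(s)=\prod_{j\le\min(s,n)}q_{b_j}$ be the probability that no proof is found in $s$ steps. Then

$$E[\Theta]=\sum_{s=0}^{n-1}F_\Theta(s).\tag{1}$$

### 3.2 Basic Algorithm

PROMOTE runs its current strategy on each query. If no retrieval succeeds, it changes nothing. Otherwise, let $v_1,\dots,v_k$ be the path from the root to the successful retrieval $v_k$ that it reached. It deletes $v_k$ from the list, simultaneously replaces each $v_j$ with $j<k$ by $v_{j+1}$, and inserts $v_1$ at the front. This touches only the part of the list that was just executed.

**Theorem 1 (Limiting distribution).** *On a disjunctive inference tree with independent retrievals, from any initial strategy, the distribution of PROMOTE's strategy converges to*

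$$\pi(\langle b_1,\dots,b_n\rangle)\ \propto\ \prod_{j=1}^n\frac{Q_j}{1-Q_j},\qquad Q_j=q_{b_j}q_{b_{j+1}}\cdots q_{b_n}.$$

If all $p_v$ tend to zero in fixed proportions, multiple proofs disappear and this becomes the product formula of [AKS14, Theorem 4.5]. We claim no novelty for the flat case of Theorem 1, which is the setting of [Top86, Ros90].

**Theorem 2 (Steady-state cost).** *Consider a disjunctive inference tree of depth $d$ with unit costs and independent retrievals, and draw $\Theta$ from $\pi$.*

*(a) For each integer $t\ge d$, with probability at least $1-2e^{-t}$,*
$$F_\Theta(144t)\le e\cdot\min_{\Theta'}F_{\Theta'}(t).$$

*(b) The steady-state cost satisfies $\bar E\le392E^*+144d$.*

*(c) For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$E[\Theta]\le392E^*+144\max\{d,\lceil\ln(4/\delta)\rceil\}.$$

These bounds involve neither the size of the tree nor any restriction on how close the probabilities are to 0 or 1. If all proofs have the same length, then $E^*\ge d$, so $\bar E\le536E^*$. In part (a), the competing strategy may be tailored to the deadline $t$. We have not optimized the constants.

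### 3.3 Proofs

The key step is to allow gaps in the list. The bias in the training data then cancels exactly, leaving a simple distribution.

A **layout** is an injective map $\sigma$ from the arcs to the *slots* $1,2,3,\dots$ that puts parents before children. Reading the occupied slots in order gives a strategy. The **energy** of a layout is

$$H(\sigma)=\sum_v\lambda_v\sigma(v),$$

and we put $w(\sigma)=e^{-H(\sigma)}=\prod_vq_v^{\sigma(v)}$.

Extend PROMOTE to layouts as follows. If nothing succeeds, add 1 to the slot of every arc. If the proof found is $v_1,\dots,v_k$, with $\sigma(v_k)=r$, set

$$\sigma'(v_1)=1,\qquad\sigma'(v_{j+1})=\sigma(v_j)+1\quad(1\le j<k).$$

For each arc $u$ off the path, set $\sigma'(u)=\sigma(u)+1$ if $\sigma(u)<r$, and $\sigma'(u)=\sigma(u)$ otherwise.

The new slots are distinct. Path arcs keep their relative order and never move backward, while the other arcs keep their relative order and never move forward. Hence $\sigma'$ is a layout. Its strategy is the one that PROMOTE produces.

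**Lemma 3.1 (Invariance).** *The measure $w$ is invariant for the chain on layouts.*

*Proof.* We show that the total flow into any layout $\sigma'$ is $w(\sigma')$. If slot 1 of $\sigma'$ is empty, its only predecessor is $\sigma'-1$. That layout has measure $w(\sigma')/\prod_vq_v$, and the transition has probability $\prod_vq_v$.

Now suppose slot 1 holds an arc $v_1$. The last step promoted a path $v_1,\dots,v_k$, and we claim that $\sigma'$ determines this path. If $u\ne v_{j+1}$ is a child of $v_j$, then $\sigma(u)>\sigma(v_j)$. Thus $\sigma'(u)\ge\sigma(v_j)+1=\sigma'(v_{j+1})$, and the inequality is strict by injectivity. So $v_{j+1}$ is the earliest child of $v_j$ in $\sigma'$, which proves the claim.

The predecessor is therefore determined by $r=\sigma(v_k)$, which is at least $h=\sigma'(v_k)$. Explicitly, $\sigma(v_j)=\sigma'(v_{j+1})-1$ for $j<k$. Off the path, $\sigma(u)=\sigma'(u)-1$ if $\sigma'(u)\le r$, and $\sigma(u)=\sigma'(u)$ otherwise. Because each $v_{j+1}$ is an earliest child, these formulas give a layout for every $r\ge h$.

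Let $B$ be the product of $q_u$ over the off-path arcs with $\sigma(u)<r$. The arcs $v_1,\dots,v_{k-1}$ have weight zero, so

$$w(\sigma)=w(\sigma')\,q_{v_k}^{\,r-h}/B.$$

The probability that $v_k$ is the first success in $\sigma$ is $Bp_{v_k}$. The factor $B$ cancels, and the total flow is

$$w(\sigma')\sum_{r\ge h}p_{v_k}q_{v_k}^{\,r-h}=w(\sigma').\qquad\square$$

*Proof of Theorem 1.* The layouts of $\langle b_1,\dots,b_n\rangle$ correspond to arbitrary integer gaps $\gamma_j=\sigma(b_j)-\sigma(b_{j-1})\ge1$, where $\sigma(b_0)=0$. In these terms $w(\sigma)=\prod_jQ_j^{\gamma_j}$. The last arc is a retrieval, so every $Q_j<1$. Summing over the gaps shows that $w$ has finite mass and that its normalization projects to $\pi$. By Lemma 3.1, $\pi$ is stationary.

Suppose two strategies agree in their first $j<n$ places. Some retrieval lies outside these places, and with positive probability it is the only success. After both strategies promote its path, they agree in their first $j+1$ places. So any two states lead to a common state, and the chain has a single closed class. A query with no proof leaves the strategy unchanged, so the chain is aperiodic. $\square$

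For Theorem 2, draw $\sigma$ with probability proportional to $w(\sigma)$, so that its strategy has distribution $\pi$. Fix an integer $t\ge d$ and put $a=144t$.

We use an energy–entropy argument of the kind familiar from statistical mechanics. We first show that a typical layout cannot lose much energy through certain rearrangements. We then show that every layout with this property is good. There are two kinds of rearrangement, each a permutation of the slots with an associated *allowance*.

- **Front moves.** Take a finite set $R$ of slots. Bring their contents to the front, preserving the order inside $R$ and outside $R$. The allowance is $9t+\frac1{8t}\sum_{r\in R}r$.

- **Sorts.** Take an integer $\tau\ge a$, and let $M=\lceil\sqrt{\tau/t}\,\rceil$. Color the first $\tau$ slots from $\{0,\dots,M\}$. Sort their contents, including empty slots, by increasing color, preserving the order within each color. The allowance is $\tau\ln(2M+2)$.

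Call $\sigma$ **stable** if no such rearrangement turns it into a layout while lowering its energy by more than the allowance.

**Lemma 3.2 (Typical layouts are stable).** *The layout $\sigma$ is stable with probability at least $1-2e^{-t}$.*

*Proof.* Fix a rearrangement $\phi$ with allowance $x$. If $\phi$ witnesses that $\sigma$ is unstable, then $w(\sigma)\le e^{-x}w(\phi\circ\sigma)$. The map $\sigma\mapsto\phi\circ\sigma$ is injective, so this event has probability at most $e^{-x}$. Summing over front moves gives

$$e^{-9t}\prod_{r\ge1}\bigl(1+e^{-r/(8t)}\bigr)\le e^{-9t}\exp\Bigl(\sum_{r\ge1}e^{-r/(8t)}\Bigr)\le e^{-t}.$$

Summing over sorts gives

$$\sum_{\tau\ge a}(M+1)^\tau(2M+2)^{-\tau}=2^{1-a}\le e^{-t}.\qquad\square$$

Now fix a stable layout $\sigma$ and any rooted set $U$ with $|U|\le t$. Define

$$X_s=\{v:\sigma(v)\le s\},\qquad g(s)=\lambda(X_s\setminus U).$$

Moving $U$ forward delays the other arcs, and $g$ measures the resulting rise in energy. The next lemma bounds the growth of $g$ everywhere in terms of its value at $a$.

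**Lemma 3.3 (No late surge).** *There is a $\rho\ge0$ such that $g(s)\le\rho\max(s,a)$ for all $s$, and*

$$\rho t\le\frac{g(a)}{14}+\frac14.$$

*Proof.* We first show that for every integer $\tau\ge a$, with $y=\sqrt{\tau/t}\ge12$,

$$\tfrac12g(\tau)\bigl(\tau-(2y+2)t\bigr)-\sum_{s=0}^{\tau-1}g(s)\ \le\ \tau\ln(2y+4).\tag{2}$$

Regard each empty slot among the first $\tau$ as holding a weightless dummy arc at the root. These slots then hold a rooted tree with $\tau$ arcs. List its arcs in depth-first preorder. Cut the list into $M=\lceil y\rceil$ consecutive blocks, each of size at most $\lceil\tau/M\rceil$.

Give color 0 to $U\cap X_\tau$ and to all proper ancestors of the first arc of each block. Give every other arc the number of its block. Let $n_j$ be the number of arcs of color $j$. The first arc of block 1 has no proper ancestor, so

$$n_0\le t+(M-1)d\le(y+1)t,\qquad n_j\le yt+1\le(y+1)t\quad(j\ge1).$$

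The arcs of color 0 form a rooted set. Moreover, if $u$ has color $j\ge1$, then so does each child $v$ of $u$ in $X_\tau$. To see this, note first that $v$ cannot have color 0. If $v$ lay in a later block, the first arc of that block would come after $u$ and no later than $v$ in preorder. It would then be a proper descendant of $u$, which would give $u$ color 0.

Sorting by color therefore yields a layout. So does sorting after replacing each color $j\ge1$ by $M+1-j$. Both sorts move the arcs of $U$ forward or leave them in place.

An arc of color $j\ge1$ receives a slot at most $n_0+n_1+\dots+n_j$ in the first sort, and at most $n_0+n_j+\dots+n_M$ in the second. Its two new slots sum to at most

$$\tau+n_0+n_j\le\tau+(2y+2)t.$$

The last bound also holds for color 0, where the sum is at most $2n_0\le\tau+n_0$. So in one of the two sorts, the new energy of $X_\tau\setminus U$ is at most $\frac12g(\tau)(\tau+(2y+2)t)$. Its old energy was $\tau g(\tau)-\sum_{s<\tau}g(s)$. That sort lowers $H$ by at least the left side of (2). Stability and $M\le y+1$ now give (2).

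Next let $\psi(s)=s-9\sqrt{st}$, which is positive and increasing for $s\ge a$. Define $\rho$ as the maximum of $g(s)/\psi(s)$ over integers $s\ge a$. The maximum is attained because $g$ is bounded and $\psi$ tends to infinity. Since $\psi(s)\le s$ and $g$ is nondecreasing, $g(s)\le\rho\max(s,a)$ for all $s$.

Let $\tau=y^2t$ attain the maximum. Then $g(\tau)=\rho t(y^2-9y)$, and

$$\sum_{s<\tau}g(s)\le a\,g(a)+\rho\int_a^\tau\psi(s)\,ds=a\,g(a)+\rho t^2\bigl(\tfrac12y^4-6y^3\bigr).$$

Here we used that the antiderivative $\frac12s^2-6s^{3/2}t^{1/2}$ vanishes at $s=a$. We also have

$$\tfrac12(y^2-9y)(y^2-2y-2)-\bigl(\tfrac12y^4-6y^3\bigr)=\tfrac12y^3+8y^2+9y.$$

Substituting in (2) and discarding the term $9y$ gives

$$\rho t^2y^2\bigl(\tfrac y2+8\bigr)\le144t\,g(a)+y^2t\ln(2y+4).$$

For $y\ge12$ we have $y^2(\frac y2+8)\ge144\cdot14$. We also have $\ln(2y+4)\le\frac14(\frac y2+8)$, since this holds at $y=12$ and the right side grows faster from there. Dividing by $ty^2(\frac y2+8)$ completes the proof. $\square$

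**Lemma 3.4 (Little is left behind).** $\lambda(U\setminus X_a)\le g(a)+1$.

*Proof.* Put $\mu=\rho+\frac1{8t}$. By Lemma 3.3,

$$g(s)+\frac s{8t}\le\mu\max(s,a),\qquad\mu t\le\frac{g(a)}{14}+\frac38.\tag{3}$$

List $U\setminus X_a$ in slot order as $u_1,\dots,u_m$, and let $\ell=\lambda(U\setminus X_a)$. Choose $k\in\{0,\dots,m\}$ to maximize

$$S_k=\sum_{j\le k}(\lambda_{u_j}-\mu).$$

Then $S_k\ge S_m\ge\ell-\mu t$, and every tail sum $S_k-S_{j-1}$ with $j\le k$ is nonnegative.

The set $V=(U\cap X_a)\cup\{u_1,\dots,u_k\}$ has the form $U\cap X_s$, so it is rooted. Moving it to the front therefore yields a layout. No arc of $V$ moves backward, and each $u_j$ advances by at least $\sigma(u_j)-t$. Each $v\in V$ pushes back by one slot the arcs outside $V$ that preceded it. None of those arcs is in $U$, so their total weight is $g(\sigma(v))$. Stability and (3) give

$$\sum_{j\le k}\lambda_{u_j}(\sigma(u_j)-t)\le9t+\sum_{v\in V}\Bigl(g(\sigma(v))+\frac{\sigma(v)}{8t}\Bigr)\le9t+\mu a|U\cap X_a|+\mu\sum_{j\le k}\sigma(u_j).$$

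Since $|U\cap X_a|+k\le t$ and $t\le a$, it follows that

$$\sum_{j\le k}(\lambda_{u_j}-\mu)(\sigma(u_j)-t)\le9t+\mu a|U\cap X_a|+\mu tk\le9t+\mu at.$$

The factors $\sigma(u_j)-t$ are increasing and exceed $143t$, and the tail sums are nonnegative. By summation by parts, the left side is at least $143t\,S_k$. Hence $143(\ell-\mu t)\le9+144\mu t$. Using (3) again,

$$\ell\le\frac{287\mu t+9}{143}\le g(a)+1.\qquad\square$$

*Proof of Theorem 2.* (a) Suppose $\sigma$ is stable, and let $U$ be the first $\min(t,n)$ arcs of any strategy $\Theta'$. By Lemma 3.4,

$$\lambda(X_a)=\lambda(U)-\lambda(U\setminus X_a)+g(a)\ge\lambda(U)-1.$$

The first $\min(a,n)$ arcs of $\Theta$ include $X_a$, so $F_\Theta(a)\le e\,F_{\Theta'}(t)$. Lemma 3.2 supplies the probability.

(b) Let $\Theta^*$ be optimal. Since $F_\Theta$ is nonincreasing, (1) gives, for any integer $t_0\ge d$,

$$E[\Theta]\le144t_0+144\sum_{t=t_0}^{n-1}F_\Theta(144t).\tag{4}$$

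By (a), the mean of $F_\Theta(144t)$ is at most $eF_{\Theta^*}(t)+2e^{-t}$. Moreover, $\sum_{t=1}^{n-1}F_{\Theta^*}(t)=E^*-1$ and $\sum_{t\ge1}2e^{-t}<e$. Taking $t_0=d$ gives $\bar E\le144d+144eE^*$, and $144e<392$.

(c) Take $t_0=\max\{d,\lceil\ln(4/\delta)\rceil\}$. The probability that (a) fails for some $t\ge t_0$ is at most $\sum_{t\ge t_0}2e^{-t}\le4e^{-t_0}\le\delta$. Outside that event, (4) gives the bound. $\square$

## 4 Extensions and Limits

### 4.1 A Smaller Constant for Flat KBs

When $d=1$, PROMOTE simply moves the first successful retrieval to the front. This case also models any KB whose proofs are disjoint paths of equal cost, if each path is treated as one arc.

**Theorem 3.** *For $d=1$, with unit costs and independent retrievals, PROMOTE's steady-state cost satisfies*

$$\bar E\le2E^*-\Bigl(1-\prod_vq_v\Bigr).$$

*Proof.* Number the retrievals so that $p_1\ge\dots\ge p_n$. This order minimizes every $F_\Theta(s)$, so $E^*=\sum_iW_i$, where $W_i=\prod_{j<i}q_j$.

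Fix $i$. In the random layout, condition on the slots of $1,\dots,i-1$ and on the set of slots $s_1<\dots<s_m$ occupied by $i,\dots,n$. An arrangement $c_1,\dots,c_m$ of the latter retrievals then has probability proportional to $\prod_rq_{c_r}^{s_r}$. Write $\mathbb E[Y;A]$ for the expectation of $Y$ times the indicator of $A$. We claim that for $1\le r<m$,

$$\mathbb E[q_{c_1};\,c_{r+1}=i]\ \le\ \mathbb E[q_{c_r};\,c_{r+1}=i]\ \le\ q_i\Pr[c_r=i].$$

For the first inequality, pair arrangements by exchanging $c_1$ and $c_r$. In each pair, the arrangement with the smaller $q$ in front is at least as likely as the other.

For the second, exchange $c_r=j$ with $c_{r+1}=i$. The probability before the exchange is $(q_i/q_j)^{s_{r+1}-s_r}$ times the probability after it. This factor is at most $q_i/q_j$, because $q_i\le q_j$.

Summing over $r$ gives $\mathbb E[q_{c_1};\,c_1\ne i]\le q_i$. Conditional on any initial segment that avoids $i$, the rest of the arrangement has a distribution of the same form, and the same argument applies. By induction,

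$$\mathbb E\bigl[q_{c_1}\cdots q_{c_k};\ i\notin\{c_1,\dots,c_k\}\bigr]\le q_i^k.\tag{5}$$

Now draw a fresh query. With probability $W_ip_i$, its lowest-numbered success is $i$, and the optimal strategy pays $i$. PROMOTE then pays at most $i+L$, where $L$ counts its failed attempts at retrievals numbered above $i$. The outcomes of those retrievals are unaffected by the conditioning. So (5) gives $\Pr[L\ge k]\le q_i^k$, and the mean of $L$ is at most $q_i/p_i$. If nothing succeeds, both strategies pay $n$. Therefore

$$\bar E-E^*\le\sum_iW_iq_i=E^*-1+\prod_vq_v.\qquad\square$$

### 4.2 Conjunctive Rules and Correlated Retrievals

Lemma 3.1 uses both independence and the disjunctive form of the KB. A different counter-free rule needs neither, at the price of a logarithmic factor.

Consider $n$ unit-cost steps subject to a partial order. For an and-or tree, the steps are the retrievals and the individual parts of the hyper-arcs. For each query, certain sets of steps *settle* it, meaning that their outcomes determine the answer. We assume only that the full set settles every query, and that supersets of a settling set are settling.

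A *linear strategy* performs the steps in a fixed order consistent with the partial order, without skipping any, until the query is settled. Let $E^*_{\rm lin}$ be the least expected cost of a linear strategy.

After each query, the learner SWAP picks $k$ uniformly from $\{1,\dots,n\}$. It does nothing if $k=n$ or if the partial order forbids exchanging steps $k$ and $k+1$. Otherwise, it exchanges them with probability 1 if the first $k$ steps did not settle the query, and with probability $1/(n+1)$ if they did.

**Theorem 4.** *For unit-cost steps and any query distribution, SWAP has a unique limiting distribution on linear strategies, and its steady-state cost is at most*

$$e\lceil2\ln(n+1)\rceil\,E^*_{\rm lin}+2.$$

The proof is in Appendix A. For disjunctive trees, $E^*_{\rm lin}=E^*$. For and-or trees, the adaptive strategy trees of [GO91] can be cheaper than every linear strategy, and Theorem 4 makes no comparison with them.

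### 4.3 Other Situations

**Integer Costs:** Suppose the arcs of a disjunctive tree have positive integer costs. Replace each arc of cost $c$ by a chain of $c$ unit pieces, the last of which inherits its success probability. This does not increase $E^*$. Let PROMOTE order the pieces, and execute each original arc when its last piece comes up. This finds the same proof at no greater cost. Hence parts (b) and (c) of Theorem 2 still hold, with $d$ the largest cost of a proof. The learner must now store the order of the pieces.

**Long Proofs:** The term in $d$ cannot be removed from Theorem 2. There are trees with $E^*\le2$ on which PROMOTE's steady-state cost approaches $d$. Appendix B gives this example and the next three.

**Dependent Retrievals:** Without independence, PROMOTE's steady-state cost can be $\Omega(n)$ times optimal, even at depth one.

**Using the Whole Example:** One might attempt every retrieval, as the basic PAO algorithm does, and move all the successes to the front. This can be worse than optimal by a factor $\Omega(\sqrt n/\log n)$, even at depth one with independent retrievals and with the extra attempts free of charge. By Theorem 3, promoting only the first success loses less than a factor 2.

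**Slow Starts:** From a bad initial strategy, PROMOTE can remain a factor $\Omega(\sqrt n)$ from optimal for $e^{\Omega(\sqrt n)}$ queries. Our theorems therefore do not replace the finite-sample guarantees of PAO.

## 5 Conclusion

The question and the model come from [GO91]. Later work on learning search strategies has generalized that analysis [GO96], improved the sample bounds for product distributions [GHTZ21], and obtained low regret while observing only the tests performed [HKS26]. Those learners keep statistics and call an optimizer. PROMOTE does neither.

The update rule and the steady-state criterion come from the study of self-organizing lists. The new ingredients are the invariant measure on layouts for trees, which absorbs the bias of seeing only the first proof, and the rearrangement argument that turns this measure into a cost bound.

In summary, on a unit-cost disjunctive tree with independent retrievals, promoting one proof per query achieves a long-run cost of $O(E^*+d)$. The best constants remain open, as does the case of redundant KBs. It is also open whether a little exploration can give a comparable bound after polynomially many queries. For ordinary lists, Mizgerd [Miz26] has proved a polynomial-time guarantee of this kind for transposition.

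## A Proof of Theorem 4

Let $W(X)$ be the probability that the set $X$ does not settle a random query. Let $X_s$ be the set of the first $s$ steps of $\Theta$, so that $E[\Theta]=\sum_{s=0}^{n-1}W(X_s)$. Define

$$h_s=\ln(1+nW(X_s)),\qquad J(\Theta)=\sum_{s=1}^nh_s.$$

The $h_s$ are nonincreasing and lie in $[0,\ln(n+1)]$.

Once $k$ is chosen, a permitted exchange occurs with probability $(1+nW(X_k))/(n+1)$. It alters $X_k$ and no other prefix set. Hence $\pi(\Theta)\propto e^{-J(\Theta)}$ satisfies detailed balance, as in the Metropolis method. Adjacent exchanges connect all linear extensions of a partial order, and the choice $k=n$ makes the chain aperiodic. So $\pi$ is the unique limiting distribution.

Let $U_t$ be the set of the first $t$ steps of an optimal linear strategy, and fix $t$ with $1\le t<n$. Put $h^*=\ln(1+nW(U_t))$. Obtain $\Theta'$ from $\Theta$ by moving $U_t$ to the front. Each $\Theta'$ has at most $n^t$ preimages, since the old positions of these steps determine $\Theta$. Therefore

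$$\mathbb E\,e^{J(\Theta)-J(\Theta')}=\sum_\Theta\pi(\Theta')\le n^t.$$

For $s+t\le n$, the first $s+t$ steps of $\Theta'$ include $X_s\cup U_t$. It follows that

$$J(\Theta')\le t\ln(n+1)+\sum_{s=1}^n\min(h_s,h^*).$$

With $D=\sum_{s=1}^n\max(h_s-h^*,0)$, the last two displays give $\mathbb E\,e^D\le(n+1)^{2t}$.

Let $K=\lceil2\ln(n+1)\rceil$, and suppose $Kt\le n$. By monotonicity, $D\ge Kt(h_{Kt}-h^*)$. Jensen's inequality now gives

$$\mathbb E\,e^{h_{Kt}-h^*}\le(\mathbb E\,e^D)^{1/(Kt)}\le(n+1)^{2/K}\le e.$$

Equivalently, $\mathbb E\,W(X_{Kt})\le eW(U_t)+(e-1)/n$. This also holds trivially for $t=0$. Apply it with $t=\lfloor s/K\rfloor$ for each $s<n$, using $W(X_s)\le W(X_{Kt})$. Each $t$ is used at most $K$ times, so the steady-state cost is at most $eKE^*_{\rm lin}+e-1$. $\square$

## B The Examples of Subsection 4.3

**Long Proofs:** Let $d\ge2$. Attach to the root a retrieval $x$ with $q_x=1/d$, and a chain of $d$ arcs ending in a retrieval $z$. Trying $x$ first costs at most 2. Now let $q_z\to0$. The product in Theorem 1 has order $q_z^d$ for the strategy with $x$ last, and order $q_z^{d+1}$ for every other strategy. So $\pi$ concentrates on the former, whose cost tends to $d$.

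**Dependent Retrievals:** Take a flat KB with retrievals $0,1,\dots,m$. On each query exactly one of $1,\dots,m$ succeeds, chosen uniformly. Independently, retrieval 0 succeeds with probability $1-1/m$. Trying 0 first costs at most 2. Under PROMOTE, retrieval 0 has positive probability of moving backward whenever it is not last. Once it is last, it is never reached again. So it is eventually last forever, and the steady-state cost is $(m+1)/2$.

**Using the Whole Example:** Take $m$ retrievals with success probability $m^{-1/2}$, and $\lceil\ln^2m\rceil$ with success probability $1/\ln m$, all independent. Trying the second group first costs at most $\ln m+1$.

Consider any learner that places all successes of the previous query before all its failures. The probability that no retrieval succeeds on both of two consecutive queries is

$$(1-1/m)^m(1-1/\ln^2m)^{\lceil\ln^2m\rceil},$$

which tends to $e^{-2}$. On that event, the second query costs at least the number of successes of the first. The conditional mean of this number is at least $\sqrt m/(1+m^{-1/2})$. So the learner's expected cost is $\Omega(\sqrt m)$ on every query after the first.

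**Slow Starts:** Begin with $m$ retrievals of success probability $m^{-1/2}$, followed by one of success probability $1-1/m$, all independent. Then $E^*\le2$. While the good retrieval is last, the strategy's expected cost is $(1-o(1))\sqrt m$, and each query reaches that retrieval with probability at most $e^{-\sqrt m}$. With probability at least $1/2$, it is therefore still last after $\lfloor e^{\sqrt m}/2\rfloor$ queries.
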